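# A Simpler Proof of the Guarantees of Multi-Round Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation hides the local models in one round of federated learning, but comparing the aggregates of different rounds can expose them. So, Ali, Güler, Jiao and Avestimehr designed Multi-RoundSecAgg to prevent this. Their main theorem gives its privacy, fairness and aggregation cardinality, and a second theorem gives its convergence rate. We give simpler, self-contained proofs of both. Privacy follows by exchanging two sums. Fairness and cardinality follow together from one identity for the probability that a user is selected. The same identity reduces convergence to following a single random user, with no virtual averaged sequences, no sampling-variance estimate and no imported lemmas. The convergence bound holds with smaller constants than originally stated.

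## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly averaging models that users compute on their own data. Secure aggregation [3] lets the server obtain each average without seeing its terms. When the participants change between rounds, however, the server collects a system of linear equations, which it may be able to solve for an individual model.

So et al. [1] address this problem with Multi-RoundSecAgg, which selects users in fixed batches. Their main theorem is proved by three separate arguments: a block decomposition of a matrix for privacy, a correspondence between whole runs of the protocol for fairness, and a binomial count for cardinality. Their convergence theorem further uses two virtual sequences, an unbiasedness lemma, and four lemmas and an induction from Li et al. [2].

**Contributions.** We show that the selection probability of one user in one round can replace most of this machinery.

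1. We prove the main theorem [1, Theorem 1] in full with two displayed identities. The proof needs neither the matrix of admissible user sets nor a comparison of runs. It also gives the exact participation probability in every round.
2. We derive the convergence theorem [1, Theorem 2] from the second identity and one scalar recursion. This is the larger saving, since the original proof of the first theorem is already short.
3. The convergence argument removes the sampling term $\beta$ from the bound. It also replaces $8(E-1)^2G^2$ by $5(E-1)G^2$, where $E$ is the number of local steps and $G$ bounds the gradients.

## 2 Related Work

The scheme, its metrics and both theorems are due to So et al. [1]. So are the observations behind the first theorem: members of a batch have equal coefficients, batches play symmetric roles, and the number of available batches is binomial. We know of no other proof of these theorems.

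The convergence proof in [1] follows Li et al. [2], who use the virtual sequences of Stich [4]. That method tracks the average of all local models. It then bounds both the spread of the models around this average and the error caused by sampling them. We retain the step sizes of [2] and the standard induction for a $1/j$ rate.

The closest precedent for our convergence argument is the work of Rahimi and Kalogerias [5, 6]. They view aggregation as choosing a random participant, and use Jensen's inequality to bound the error of the aggregate by the error of that participant. They obtain an $O(1/\sqrt J)$ rate for averaged iterates after $J$ rounds with convex losses. We apply the same reduction to the last iterate, with strongly convex losses and skipped rounds.

Two other ingredients are classical. Comparing an inner iterate with the start of its round is familiar from incremental subgradient methods [7]. Computing a negative moment by integrating a generating function goes back at least to Chao and Strawderman [8]. Everything we use from these works is proved below.

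## 3 System Model

We recall the training procedure in Section 3.1 and the metrics of [1] in Section 3.2.

### 3.1 Federated Learning Model

There are $N$ users with losses $L_i:\mathbb R^d\to\mathbb R$. As in [1], they have equal weights, so the objective is $L=\frac1N\sum_i L_i$. We write $x^*$ for the minimizer of $L$, and $L^*$ and $L_i^*$ for the minimum values.

In round $t=0,1,\dots$, the server holds a model $x^{(t)}$ and selects a set $\mathcal S^{(t)}$ of size $K$ or $0$. If the set is empty, the round is *skipped* and the model is unchanged. Otherwise the round is *active*. Each selected user then takes $E$ stochastic gradient steps from $x^{(t)}$, and $x^{(t+1)}$ is the average of the $K$ results.

As in [1], only active rounds advance the step counter. Active round $r=0,1,\dots$ consists of the steps $rE\le j<(r+1)E$. In step $j$, user $i$ moves from $y_{i,j}$ to $y_{i,j}-\eta_jg_{i,j}$. The stochastic gradient $g_{i,j}$ uses a fresh sample and has conditional mean $\nabla L_i(y_{i,j})$. Following [1, 2], these quantities are defined for every user, selected or not.

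### 3.2 Multi-round Secure Aggregation

In each round, user $i$ drops out with probability $p_i<1$. Dropouts are independent across users and rounds. The dropouts and the server's random choices are independent of the data samples and of $x^{(0)}$.

**Key Metrics.**

1. **Multi-round privacy guarantee.** Hold the local models $x_1,\dots,x_N$ fixed over time. The guarantee is $T$ if every nonzero linear combination of the sums $\sum_{i\in\mathcal S^{(t)}}x_i$ has the form $\sum_b a_b\sum_{i\in\mathcal A_b}x_i$, where the $a_b$ are nonzero and the $\mathcal A_b$ are disjoint sets of size at least $T$.

2. **Aggregation fairness gap.** Let $f_i(J)=\frac1J\sum_{t<J}\Pr[i\in\mathcal S^{(t)}]$ be the expected fraction of the first $J$ rounds that include user $i$. Then
$$F=\max_i\limsup_{J\to\infty}f_i(J)-\min_i\liminf_{J\to\infty}f_i(J).$$

3. **Average aggregation cardinality.** This is
$$C=\liminf_{J\to\infty}\frac1J\sum_{t<J}\mathbb E|\mathcal S^{(t)}|=\liminf_{J\to\infty}\sum_{i=1}^N f_i(J).$$

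## 4 The Scheme: Multi-RoundSecAgg

As in [1], let $T$ divide both $N$ and $K\le N$. Put $n=N/T$ and $k=K/T$.

**Component 1 (Batch partitioning).** The users are divided once into batches $\mathcal G_1,\dots,\mathcal G_n$ of size $T$. A batch is *available* in a round if none of its members drops out.

**Component 2 (Batch selection).** If fewer than $k$ batches are available, the round is skipped. Otherwise $\mathcal S^{(t)}$ is the union of $k$ available batches. When all $p_i$ are equal, this $k$-subset of the available batches is uniformly random. When they differ, the server favors the available user who has participated least.

## 5 Theoretical Results

We state the two theorems here and prove them in the appendices.

### 5.1 Guarantees of Multi-RoundSecAgg

**Theorem 1** ([1, Theorem 1]). *Suppose that every user has dropout probability $p$, and put $q=1-(1-p)^T$. Then Multi-RoundSecAgg has privacy guarantee $T$, fairness gap $F=0$, and cardinality $C=K\phi$, where*
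$$\phi=1-\sum_{\ell=n-k+1}^{n}\binom n\ell q^\ell(1-q)^{n-\ell}.$$
*Moreover, $\Pr[i\in\mathcal S^{(t)}]=K\phi/N$ for every user $i$ and every round $t$.*

The proof is in Appendix A.

**Remark 1** (Unequal Dropout Probabilities). The privacy argument applies to every sequence of batch selections, and hence to arbitrary $p_i$. The conclusion $F=0$ cannot be extended to arbitrary $p_i$. Take $N=2$, $K=T=1$, $p_1=0$ and $p_2=3/4$. Every round is active, and user 2 is selected with probability at most $1/4$. Hence $F\ge1/2$.

### 5.2 Convergence Analysis of Multi-RoundSecAgg

We use the four assumptions of [1]. They apply to all users $i$, all steps $j\ge0$ and all $x,y\in\mathbb R^d$.

**Assumption 1** (Smoothness). $L_i(x)\le L_i(y)+\langle\nabla L_i(y),x-y\rangle+\frac\rho2\|x-y\|^2$.

**Assumption 2** (Strong convexity). $L_i(x)\ge L_i(y)+\langle\nabla L_i(y),x-y\rangle+\frac\mu2\|x-y\|^2$, with $\mu>0$.

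**Assumption 3** (Bounded variance). $\mathbb E\|g_{i,j}-\nabla L_i(y_{i,j})\|^2\le\sigma_i^2$.

**Assumption 4** (Bounded second moment). $\mathbb E\|g_{i,j}\|^2\le G^2$.

Set
$$\sigma^2=\frac1N\sum_i\sigma_i^2,\qquad \Gamma=L^*-\frac1N\sum_iL_i^*\ge0,\qquad \gamma=\max\Big\{\frac{8\rho}\mu,E\Big\},\qquad \eta_j=\frac2{\mu(\gamma+j)}.$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold and that all users have the same dropout probability. Then, for every $J\ge0$,*
$$\mathbb E[L(x^{(J)})]-L^*\le\frac{\rho}{\gamma+\frac CKEJ-1}\left(\frac{2\alpha_0}{\mu^2}+\frac\gamma2\,\mathbb E\|x^{(0)}-x^*\|^2\right),$$
*where $\alpha_0=\sigma^2+2\rho\Gamma+5(E-1)G^2$.*

The proof is in Appendix B.

**Remark 2** (Comparison with the Original Bound). Theorem 2 of [1] has $\alpha+\beta$ in place of $\alpha_0$, where
$$\alpha=\sigma^2+6\rho\Gamma+8(E-1)^2G^2,\qquad \beta=\frac{4(N-K)E^2G^2}{K(N-1)}.$$
Since $E$ is a positive integer, $\alpha_0\le\alpha$. The original bound therefore follows.

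**Remark 3** (Conventions). The statement in [1] does not name the step sizes. We use the schedule of [2], on which its proof relies. The statement also omits the factor $1/N$ in $\Gamma$, which is present in [2]. This must be a misprint: without the factor, adding a large constant to every loss would make the bound negative when $N\ge2$.

**Remark 4** (Two Steps That Are No Longer Needed). The proof in [1] takes $\beta$ from a variance bound for $K$ users sampled uniformly without replacement. Batch sampling can have a larger variance. The ratio is $T(N-1)/(N-T)$ when $K<N$ and the models agree within each batch. That proof also replaces the random number of active rounds by its mean inside an expectation. Our argument needs no sampling variance, and it averages over the actual number of active rounds.

## 6 Conclusion

The guarantees of Multi-RoundSecAgg rest on two facts. Batches are never split, which gives privacy. Each user is selected with probability $K\phi/N$, which gives fairness and cardinality and lets one random participant represent the aggregate in the convergence proof. The batch size enters the resulting convergence bound only through the probability $\phi$ that a round is active.

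---

**Organization.** Appendix A proves Theorem 1, and Appendix B uses it to prove Theorem 2.

## A Guarantees of Multi-RoundSecAgg: Proof of Theorem 1

*Proof.* Each $\mathcal S^{(t)}$ is a union of batches. Hence, for any real coefficients $z_t$,
$$\sum_{t<J}z_t\sum_{i\in\mathcal S^{(t)}}x_i=\sum_{b=1}^n\Big(\sum_{t<J:\ \mathcal G_b\subseteq\mathcal S^{(t)}}z_t\Big)\sum_{i\in\mathcal G_b}x_i. \tag{1}$$
Discarding the batches with coefficient zero gives privacy $T$.

In any round, the number $V$ of available batches is $\mathrm{Bin}(n,1-q)$, so $\Pr[V\ge k]=\phi$. Given $V=m\ge k$, the batch of user $i$ is available with probability $m/n$. If available, it is selected with probability $k/m$. Thus
$$\Pr[i\in\mathcal S^{(t)}]=\sum_{m=k}^n\Pr[V=m]\cdot\frac mn\cdot\frac km=\frac KN\,\phi. \tag{2}$$
So $f_i(J)=K\phi/N$ for all $i$ and $J$, which gives $F=0$ and $C=K\phi$. ∎

## B Convergence Analysis of Multi-RoundSecAgg: Proof of Theorem 2

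We first bound the error after a fixed number of active rounds, and then average over that number.

Let $w_r$ be the global model after $r$ active rounds, and let $M$ count the active rounds among the first $J$. The sets $\mathcal S^{(t)}$ are i.i.d. and are nonempty with probability $\phi>0$. The successive nonempty sets are therefore i.i.d. and independent of the times at which they occur. Consequently,
$$x^{(J)}=w_M,\qquad M\sim\mathrm{Bin}(J,\phi),\qquad M\text{ is independent of }(w_r)_{r\ge0}. \tag{3}$$

**First Part (Following one random participant).**

In each active round $r$, choose a user $I=I_r$ uniformly among its $K$ participants. By (2), $I$ is uniform on $\{1,\dots,N\}$. It is also independent of $w_r$ and of the users' samples in that round. For the steps $j$ of this round, put
$$y_j=y_{I,j},\qquad g_j=g_{I,j},\qquad D_j=\mathbb E\|y_j-x^*\|^2,\qquad \Delta_j=\mathbb E[L_I(y_j)]-L^*.$$
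In particular, $y_{rE}=w_r$.

Assumption 4 and Jensen's inequality give
$$\mathbb E\|g_j\|^2\le G^2,\qquad \mathbb E\|\nabla L(w_r)\|^2\le\mathbb E\|\nabla L_I(w_r)\|^2\le G^2. \tag{4}$$
Strong convexity gives $\mu\|w_r-x^*\|\le\|\nabla L(w_r)\|$, so
$$D_{rE}\le G^2/\mu^2. \tag{5}$$

At every step, $D_{j+1}\le\mathbb E\|y_j-\eta_jg_j-x^*\|^2$. Before the last step of a round this is an equality. At the last step it is Jensen's inequality, because $w_{r+1}$ is the average of $y_j-\eta_jg_j$ over the $K$ choices of $I$.

Expand the square. In the cross term, replace $g_j$ by its conditional mean $\nabla L_I(y_j)$ and apply Assumption 2. Since $\mathbb E[L_I(x^*)]=L^*$, we get
$$D_{j+1}\le(1-\mu\eta_j)D_j-2\eta_j\Delta_j+\eta_j^2\,\mathbb E\|g_j\|^2. \tag{6}$$

We bound the last two terms. Assumption 1 with $x=y-\nabla L_i(y)/\rho$ gives $\|\nabla L_i(y)\|^2\le2\rho(L_i(y)-L_i^*)$. Adding the variance from Assumption 3 yields
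$$\mathbb E\|g_j\|^2\le\sigma^2+2\rho(\Delta_j+\Gamma). \tag{7}$$

Next, $\mathbb E[L_I(w_r)]=\mathbb E[L(w_r)]\ge L^*$ and $y_j=w_r-\sum_{s=rE}^{j-1}\eta_sg_s$. Convexity of $L_I$ therefore gives
$$-\Delta_j\le\mathbb E[L_I(w_r)-L_I(y_j)]\le\sum_{s=rE}^{j-1}\eta_s\,\mathbb E\langle\nabla L_I(w_r),g_s\rangle\le2(E-1)G^2\eta_j. \tag{8}$$
For the last inequality, each expectation is at most $G^2$ by (4) and Cauchy–Schwarz. There are at most $E-1$ terms, and $\eta_s\le2\eta_j$ because $j-s<E\le\gamma$.

After substituting (7) into (6), the coefficient of $-\Delta_j$ is $2\eta_j(1-\rho\eta_j)$. It lies in $[0,2\eta_j]$ because $\rho\eta_j\le1/4$. Hence (8) gives
$$D_{j+1}\le(1-\mu\eta_j)D_j+A\eta_j^2,\qquad A=\sigma^2+2\rho\Gamma+4(E-1)G^2.$$
It follows by induction that
$$D_j\le\frac{v}{\gamma+j},\qquad v=\gamma D_0+\frac{4A}{\mu^2}. \tag{9}$$
Indeed, (9) holds at $j=0$. If it holds at $j$, then with $u=\gamma+j\ge8$,
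$$D_{j+1}\le\Big(1-\frac2u\Big)\frac vu+\frac v{u^2}=\frac{v(u-1)}{u^2}\le\frac v{u+1}.$$

**Second Part (Averaging over the number of active rounds).**

Put $a=\gamma/E\ge1$ and $c=a-1+\phi J\ge0$. Using $\mathbb E[s^M]=(1-\phi(1-s))^J$ and $1-x\le e^{-x}$, we have
$$c\,\mathbb E\Big[\frac1{a+M}\Big]=c\int_0^1s^{a-1}\big(1-\phi(1-s)\big)^J\,ds\le c\int_0^1e^{-c(1-s)}\,ds\le1. \tag{10}$$

Let $\delta=\mathbb E\|x^{(J)}-x^*\|^2$, so that $\delta=\mathbb E[D_{ME}]$ by (3). By (9) and (10),
$$(\gamma-E+\phi EJ)\,\delta=Ec\,\delta\le vc\,\mathbb E\Big[\frac1{a+M}\Big]\le v.$$
By (5), also $(E-1)\delta\le(E-1)G^2/\mu^2$. Adding these two inequalities gives
$$(\gamma+\phi EJ-1)\,\delta\le\gamma D_0+\frac{4A+(E-1)G^2}{\mu^2}\le\gamma D_0+\frac{4\alpha_0}{\mu^2}.$$
Finally, smoothness and $\nabla L(x^*)=0$ give $\mathbb E[L(x^{(J)})]-L^*\le\rho\delta/2$. Substituting $\phi=C/K$ and $D_0=\mathbb E\|x^{(0)}-x^*\|^2$ proves the theorem. ∎
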